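# Stochastic Primal-Dual Learning Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual reinforcement learning (RL) rests on a convex-concave Lagrangian that can be sampled one transition at a time. The usual Lagrangians lose convexity under nonlinear function approximation or against an opposing player. We prove that convexity can be restored at polynomial cost whenever the problem can be solved by estimating expectations. Every procedure that makes $N$ adaptive statistical queries of tolerance $\tau$ can be written as one randomized convex program of Bellman inequalities. Apart from its outputs, the program has polynomially many variables in $N$ and $1/\tau$, however large the state space is. Its multipliers have a bound independent of $N$, and the duality gap bounds the error in the output. The ordinary stochastic primal-dual method solves it in polynomial time from any initial point. Together with the converse, this shows that stochastic convex-concave optimization has exactly the power of statistical queries. As an application, we obtain a convex formulation of off-policy learning in zero-sum stochastic games with a nonlinear Q-function class, with an optimality error bound.

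**Keywords:** Reinforcement learning (RL), Saddle point problem, Stochastic game, Function approximation, Statistical query

## 1. Introduction

An RL agent must solve a Bellman equation that it knows only through sampled transitions. Turning this equation into a convex problem is attractive because convergence then follows from general optimization theory. For a finite Markov decision process (MDP), linear programming (LP) provides such a problem. Chen and Wang (2016) apply a stochastic primal-dual (SPD) method to its Lagrangian. Jeong, Lee and He (2018) add the Q-function to the LP and obtain an off-policy method that tolerates a time-varying state-action distribution. They close by asking whether the framework can give meaningful error bounds under linear or nonlinear function approximation.

The known extensions keep convexity in special cases. Linear parametrizations preserve it (de Farias and Van Roy, 2003; Bas-Serrano and Neu, 2020). Nonlinear ones lead to nonconvex problems (Dai et al., 2018; Feng et al., 2019). With an opponent, even the tabular Bellman inequalities are nonconvex. Grand-Clément and Petrik (2025) convexify regularized robust MDPs by an exponential change of variables, and Zhong and Ye (2026) construct LPs for polyhedral robust MDPs and turn-based games. These programs grow with the number of states.

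This leaves a basic question. Which learning problems have a small convex-concave Lagrangian, linear in the data distribution, whose approximate saddle points solve the problem? The argument of Feldman et al. (2017) gives a necessary condition: the problem must be solvable by statistical queries in the sense of Kearns (1998).

*Statement of Contributions:* We prove that this condition is also sufficient.

1. We convert any statistical query procedure into a convex program whose solution contains an output of the procedure (Theorem 1). The procedure needs no convexity, continuity or contraction property.
2. We show that the projected SPD method solves this program, also when the observations are dependent and their distribution varies with time (Theorem 2).
3. We deduce a characterization, up to polynomial factors, of the problems that have convex-concave formulations (Corollary 1).
4. We give a convex formulation with an error bound for MDPs and zero-sum games with generalized linear Q-functions. Its size does not depend on the number of states (Corollary 2).

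The closest universality results are those of Abbe and Sandon (2020) and Abbe et al. (2021). They emulate learning algorithms by gradient descent on specially designed nonconvex networks from a prescribed initialization. Here the problem is convex, so the conclusion holds for every solver and every initialization. To our knowledge, no such result was known for convex-concave problems.

Our construction borrows several ideas. Checking a long claim at a random point of a polynomial comes from interactive proofs (Lund et al., 1992; Goldwasser et al., 2015), and the link between space-bounded verifiers and MDPs goes back to Condon (1989). Randomly shifted rounding was used by Saks and Zhou (1999), and for statistical queries by Impagliazzo et al. (2022). Subgradients are computed by the list decoder of Sudan (1997).

Section 2 gives definitions and a basic lemma. Section 3 constructs the program. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

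**Notation:** $x(i)$ is the $i$-th entry of $x$, $\mathbf 1$ is the all-ones vector, and $x_+=\max\{x,0\}$ entrywise. Vector inequalities are entrywise. $\Pi_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$, $\mathbb F_q$ is the field with $q$ elements, and $\mathrm{Bin}(t,\mu)$ is a binomial variable. The total variation distance $d_{\rm TV}$ takes values in $[0,1]$. All functions of an observation are assumed measurable.

## 2. Preliminaries

### 2.1 Problem formulation

An observation $z$ has an unknown distribution $D$ on an arbitrary measurable space. In off-policy RL, $z=(s,a,r,s')$ is a transition, and $D$ combines the behavior distribution with the dynamics.

**Definition 1 (Query procedure).** An *$(N,\tau)$-procedure with $m$ outputs* consists of queries $g_j(v,z)\in[0,1]$, where $v\in[0,1]^{j-1}$ and $j=1,\dots,N$, and a map $o:[0,1]^N\to[0,1]^m$. A vector $v\in[0,1]^N$ is a *run under $D$* if
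$$\big|v(j)-\mathbb E_D\, g_j\big((v(1),\dots,v(j-1)),z\big)\big|\le\tau,\qquad j=1,\dots,N.$$
We write $\mathrm{Out}(D)$ for the set of outputs $o(v)$ of such runs.

**Example 1.** Let $Q_w$ be a neural network with $d$ weights, bounded values and bounded gradients. Fitted Q-iteration with target weights $\bar w$ and discount factor $\alpha$ takes steps along
$$\mathbb E_D\big[(r+\alpha\max_{a'}Q_{\bar w}(s',a')-Q_w(s,a))\nabla Q_w(s,a)\big].$$
After rescaling, each step consists of $d$ queries. Thus $J$ steps, with any schedule of target updates, form a procedure with $N=dJ$.

### 2.2 LP formulation of dynamic programming

We isolate the properties of the Bellman LP that we need.

**Definition 2 (Bellman map).** A map $f(\cdot,z):[0,1]^n\to[0,1]^n$ is a *Bellman map* if, for all $i$ and $z$:

1. $f_i(\cdot,z)$ is a maximum of finitely many affine functions $b+\omega^Tx$ with $\omega\ge0$ and $\|\omega\|_1\le1$;
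2. $f_i(x,z)$ depends on $x$ only through $x(i+1),\dots,x(n)$.

Put $F(x):=\mathbb E_Df(x,z)$. The equation $x=F(x)$ is the Bellman equation of a finite-horizon MDP with $n$ states, in which $z$ is revealed before each action. By back substitution, it has a unique solution $x^*\in[0,1]^n$.

Let $\theta$ and $\theta^*$ denote the first $m$ entries of $x$ and $x^*$. For a compact convex set $\mathcal X\subseteq[0,1]^n$, consider the convex program
$$\min_{x\in\mathcal X}\ \mathbf 1^T\theta\qquad\text{s.t.}\qquad \mathbb E_Df(x,z)\le x. \tag{1}$$

### 2.3 Saddle point problem

The Lagrangian of (1) is $L_D:=\mathbb E_D\,\ell$, where
$$\ell(x,\lambda;z):=\mathbf 1^T\theta+\lambda^T(f(x,z)-x),\qquad \lambda\in\mathcal L:=[0,2m]^n.$$
For each $z$, this function is convex in $x$ and affine in $\lambda$. The duality gap is
$$\mathrm{Gap}_D(x,\lambda):=\max_{\lambda'\in\mathcal L}L_D(x,\lambda')-\min_{x'\in\mathcal X}L_D(x',\lambda).$$

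**Lemma 1.** If $f$ is a Bellman map and $x^*\in\mathcal X$, then $x^*$ solves (1), and every $(x,\lambda)\in\mathcal X\times\mathcal L$ satisfies
$$\|\theta-\theta^*\|_1\le\max_{\lambda'\in\mathcal L}L_D(x,\lambda')-\mathbf 1^T\theta^*\le\mathrm{Gap}_D(x,\lambda).$$

*Proof.* Let $\nu:=(F(x)-x)_+$. Definition 2 gives
$$x^*(i)-x(i)\le F_i(x^*)-F_i(x)+\nu(i)\le\max_{i'>i}\,(x^*(i')-x(i'))_++\nu(i),$$
where an empty maximum is zero. By downward induction, $x^*(i)-x(i)\le\sum_{i'\ge i}\nu(i')\le\|\nu\|_1$. In particular, every feasible $x$ satisfies $x\ge x^*$, so $x^*$ is optimal. Moreover,
$$\|\theta-\theta^*\|_1=\mathbf 1^T(\theta-\theta^*)+2\|(\theta^*-\theta)_+\|_1\le\mathbf 1^T\theta+2m\|\nu\|_1-\mathbf 1^T\theta^*.$$
The first two terms on the right sum to $\max_{\lambda'}L_D(x,\lambda')$. Finally, $\min_{x'}L_D(x',\lambda)\le L_D(x^*,\lambda)=\mathbf 1^T\theta^*$. ∎

### 2.4 Why a direct encoding fails

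An LP can encode a computation gate by gate (Dobkin et al., 1979), but such encodings amplify errors. For example, minimizing $x(1)$ subject to $x(j)\ge2x(j+1)-1$ for $j<N$, and $x(N)\ge1$, gives the value one. Violating the last constraint by $2^{1-N}$ lowers the value to zero. Such a program has exponentially large multipliers.

When all queries are fixed in advance, their answers can be processed in a single stage. The difficulty lies in long adaptive chains, since reading one answer to accuracy $\tau$ seems to require an amplification of $1/\tau$. We must carry out every stage with weights that sum to at most one.

## 3. Stochastic Primal-Dual Algorithm for a Query Procedure

Fix an $(N,\tau)$-procedure and $\varepsilon,\delta\in(0,1)$. Set
$$C:=\lceil1/\tau\rceil,\qquad U:=\lceil N/\delta\rceil,\qquad\Delta:=1/(CU).$$
Let $R$ be the least positive integer with
$$2e^{-R\Delta^2/8}\le\kappa:=\frac{\varepsilon}{N(R+3)},$$
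and let $q$ be the least prime with $q\ge32N/\kappa^3$. Then $R=O(\Delta^{-2}\ln(N/(\varepsilon\Delta)))$, so $R$, $1/\kappa$ and $q$ are polynomial in $N,1/\tau,1/\varepsilon,1/\delta$. Also $R\ge5C^2$, and hence $q>C+2$.

### 3.1 Rounding of the answers

For a shift $\xi\in\{0,\dots,U-1\}$ and an index $i\in\mathcal I:=\{0,\dots,C+1\}$, define
$$I_{\xi,i}:=\Big[\xi\Delta+\frac{i-1}C,\ \xi\Delta+\frac iC\Big),\qquad W_{\xi,i}:=\Big\{h\in\{0,\dots,R\}:\Big[\frac hR-\frac\Delta4,\frac hR+\frac\Delta4\Big]\subseteq I_{\xi,i}\Big\}.$$
For fixed $\xi$, the cells $I_{\xi,i}$ are disjoint and cover $[0,1]$. We call $\xi$ *safe* for $\mu\in[0,1]$ if $(\mu-\Delta/2,\mu+\Delta/2)$ lies inside the cell containing $\mu$.

**Lemma 2.** Let $\mu\in[0,1]$.

1. At most one shift is unsafe for $\mu$.
2. If $\mu\notin I_{\xi,i}$, then $\mathbb P[\mathrm{Bin}(R,\mu)\in W_{\xi,i}]\le\kappa$.
3. If $\mu\in I_{\xi,i}$ and $\xi$ is safe for $\mu$, this probability is at least $1-\kappa$.

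*Proof.* The cell endpoints for shift $\xi$ have the form $(\xi+Ui)\Delta$ with integer $i$. An open interval of length $\Delta$ contains at most one multiple of $\Delta$, which proves part 1.

By Hoeffding's inequality, $|\mathrm{Bin}(R,\mu)/R-\mu|<\Delta/4$ with probability at least $1-\kappa$. On this event, the binomial variable lies outside $W_{\xi,i}$ in case 2 and inside it in case 3. ∎

Draw independent uniform shifts $\xi_1,\dots,\xi_N$ once, independently of the data. A string $c\in\mathcal I^j$ represents the answers $v_c\in[0,1]^j$, where $v_c(l)$ is the left endpoint of $I_{\xi_l,c_l}$, clipped to $[0,1]$. We abbreviate $g_j(v_c,z)$ to $g_j(c,z)$ and $o(v_c)$ to $o(c)$.

The *canonical string* $c^*\in\mathcal I^N$ is defined recursively by
$$\mu_j:=\mathbb E_D\,g_j(c^*_{<j},z)\in I_{\xi_j,c^*_j}. \tag{2}$$
Cells have length at most $\tau$, so $v_{c^*}$ is a run and $o(c^*)\in\mathrm{Out}(D)$. The string $c^*$ depends on $D$ and is used only in the analysis.

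### 3.2 Convex formulation

Regard $\mathcal I$ as a subset of $\mathbb F_q$. Associate with a string $c$ the polynomial $p_c(u):=\sum_lc_lu^{l-1}$, with $p_\emptyset:=0$.

A *block* is an array $X\in[0,1]^{\mathbb F_q\times\mathbb F_q}$. Define the score of $c$ in $X$ and the indicator block of $c$ by
$$\langle c,X\rangle:=\frac1q\sum_{u\in\mathbb F_q}X(u,p_c(u)),\qquad E_c(u,\sigma):=\mathbb 1\{p_c(u)=\sigma\}.$$
For a function $s:\mathcal I^j\to[0,1]$, let $\mathrm{Enc}_{c\in\mathcal I^j}[s(c)]$ be the block whose entry at $(u,\sigma)$ is
$$\max\big(\{0\}\cup\{s(c)-\kappa:\ c\in\mathcal I^j,\ p_c(u)=\sigma\}\big).$$

The variable $x$ consists of:

- a vector $\theta\in[0,1]^m$;
- blocks $Y_0,\dots,Y_N$;
- blocks $X_{j,i,t,h}$ for $1\le j\le N$, $i\in\mathcal I$, $0\le t\le R$ and $0\le h\le R-t$.

Its dimension is
$$n=m+q^2\big(N+1+N(C+2)(R+1)(R+2)/2\big).$$
The set $\mathcal X$ consists of those $x\in[0,1]^n$ in which every block satisfies $\sum_\sigma X(u,\sigma)\le1$ for all $u$.

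We define $f(x,z)$ by listing the value it assigns to each part of $x$:
$$Y_0\leftarrow E_\emptyset,\qquad X_{j,i,0,h}\leftarrow\mathbb 1\{h\in W_{\xi_j,i}\}\,Y_{j-1}, \tag{3}$$
$$X_{j,i,t,h}\leftarrow\mathrm{Enc}_{c\in\mathcal I^{j-1}}\Big[g_j(c,z)\langle c,X_{j,i,t-1,h+1}\rangle+(1-g_j(c,z))\langle c,X_{j,i,t-1,h}\rangle\Big],\quad t\ge1, \tag{4}$$
$$Y_j\leftarrow\mathrm{Enc}_{(c,i)\in\mathcal I^{j-1}\times\mathcal I}\big[\langle c,X_{j,i,R,0}\rangle\big],\quad j\ge1, \tag{5}$$
$$\theta(l)\leftarrow\max\Big\{0,\ \max_{c\in\mathcal I^N}o_l(c)\big(\langle c,Y_N\rangle-\kappa\big)\Big\}. \tag{6}$$

These rules describe an auxiliary MDP. A state holds a short claim, "the polynomial of the true history has value $\sigma$ at $u$." An action proposes a whole history that agrees with the claim. The next state holds the value of that history at a fresh random point.

A false claim forces a false history, which almost always produces another false claim. A single false history is therefore penalized as heavily as many. This lets (4) count hits over $R$ samples and test the answer $i$ without amplifying errors. The index $t$ is the number of samples left, and $h$ is the number of hits so far.

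### 3.3 SPD algorithm

**Algorithm 1.**

1. Choose any $(x_0,\lambda_0)\in\mathcal X\times\mathcal L$, and set $\gamma=1/\sqrt T$.
2. For $k=0,\dots,T-1$, observe $z_k$ and update
$$x_{k+1}=\Pi_{\mathcal X}\big(x_k-\gamma\,\partial_x\ell(x_k,\lambda_k;z_k)\big),\qquad\lambda_{k+1}=\Pi_{\mathcal L}\big(\lambda_k+\gamma\,(f(x_k,z_k)-x_k)\big).$$
3. Output $\hat\theta_T=\frac1T\sum_{k<T}\theta_k$.

As the subgradient of $f_i$, we take the weight vector of a maximizing affine piece, with ties broken by a fixed rule.

## 4. Main Result

The first theorem states that the program of Section 3, which is built without knowledge of $D$, computes what the procedure computes.

**Theorem 1.** For every $(N,\tau)$-procedure with $m$ outputs and all $\varepsilon,\delta\in(0,1)$, the map (3)–(6) is a Bellman map in $n\le m+\mathrm{poly}(N,1/\tau,1/\varepsilon,1/\delta)$ variables, with the following properties.

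1. For every $D$ and every choice of shifts, $x^*\in\mathcal X$ and $\theta^*=\rho\,o^*$ for some $o^*\in\mathrm{Out}(D)$ and $\rho\in[0,1]$. For all $(x,\lambda)\in\mathcal X\times\mathcal L$,
$$\|\theta-\rho\,o^*\|_1\le\mathrm{Gap}_D(x,\lambda).$$
2. For every $D$, we have $\rho\ge1-\varepsilon$ with probability at least $1-\delta$ over the shifts.
3. One iteration of Algorithm 1 takes $\mathrm{poly}(n)$ arithmetic operations and evaluations of the $g_j$ and $o$.

The distribution $D$ may also be the empirical distribution of a data set. In that case the program reproduces a run of the procedure on those data. For learning from a stream, we use the following assumption.

**Assumption 1.** There are an integer $t_0\ge1$ and numbers $\beta_k$ such that
$$\mathbb E\,d_{\rm TV}\big(\mathbb P[z_k\in\cdot\mid z_0,\dots,z_{k-t_0}],\,D\big)\le\beta_k,\qquad k\ge0,$$
where the conditioning is empty for $k<t_0$.

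**Example 2.** Suppose that, given the past, $(s_k,a_k)$ is drawn from a distribution $M_k$ converging to $M_\infty$, as in Jeong et al. (2018). Then $t_0=1$ and $\beta_k=d_{\rm TV}(M_k,M_\infty)\to0$. For a single uniformly ergodic trajectory, one takes $t_0$ to be a multiple of the mixing time.

**Theorem 2.** Let Assumption 1 hold and put $K:=6mn$. For every choice of shifts, Algorithm 1 satisfies
$$\mathbb E\|\hat\theta_T-\theta^*\|_1\le\frac{4t_0K^2}{\sqrt T}+\frac KT\sum_{k<T}\beta_k.$$

Next we state the converse. It is the saddle point version of an observation of Feldman et al. (2017). Say that a convex-concave loss $\ell(x,y;z)$ on a product of compact convex sets has *size at most $K$* if $K$ bounds the total dimension, the diameter of the domain, and the Euclidean norm of a subgradient selection $(\partial_x\ell,-\partial_y\ell)$.

**Theorem 3.** Let $\ell$ have size at most $K$ and let $\eta\in(0,1)$. There is a procedure with $N\le K\lceil16K^4/\eta^2\rceil$ and $\tau=\eta/(4K^{5/2})$ whose every run, under every $D$, yields a point with duality gap at most $\eta$.

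A *learning problem* specifies, for each $D$ in some class, a set of acceptable strings in $\{0,1\}^m$, such as descriptions of near-optimal policies. A randomly chosen procedure with binary outputs *solves it with probability $p$* if, for each $D$, all of $\mathrm{Out}(D)$ is acceptable with probability at least $p$. A randomly chosen loss *solves it with probability $p$* if, for each $D$, with probability at least $p$, rounding the first $m$ coordinates of any point with duality gap at most $1/8$ gives an acceptable string.

**Corollary 1.** If a randomized $(N,\tau)$-procedure solves a problem with probability $p$, then a convex-concave loss of size $\mathrm{poly}(m,N,1/\tau,1/\delta)$ solves it with probability $p-\delta$. Conversely, if a convex-concave loss of size $K$ solves it with probability $p$, then so does a procedure with $N,1/\tau\le\mathrm{poly}(K)$.

The characterization also shows where the primal-dual approach stops. Consider the contextual bandit with a uniform state in $\{0,1\}^d$ and uniform binary behavior actions, in which the rewarded action is an unknown parity of the state. It is learnable from $O(d)$ samples. It has no convex-concave formulation of polynomial size, because parities cannot be learned from polynomially many queries of inverse polynomial tolerance (Blum et al., 1994; Kearns, 1998).

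We finish with an application. Consider a discounted zero-sum game with an arbitrary state space, finite action sets and rewards in $[0,1]$. An observation is $z=(s,a,b,r,s')$, where $b$ is the opponent's action. Let
$$(\mathcal TQ)(s,a,b):=\mathbb E[r+\alpha\,\mathrm{val}\,Q(s',\cdot,\cdot)\mid s,a,b],$$
where $\mathrm{val}$ is the value of a matrix game. This operator is an $\alpha$-contraction in the supremum norm (Shapley, 1953), and $Q^*$ denotes its fixed point. An MDP is the case in which the opponent has one action.

Take features $\phi(s,a,b)\in\mathbb R^d$ with $\|\phi\|_2\le1$. Let $Q_w:=\chi(\phi^Tw)$ for $w$ in the Euclidean ball $\mathcal W$ of radius $B\ge1$. The link $\chi$ satisfies $\chi(0)\in[0,1]$, and its difference quotients on $[-B,B]$ lie in $[\iota,1]$ for some $\iota>0$. Define the inherent Bellman error
$$\varepsilon_{\rm B}:=\sup_{\bar w\in\mathcal W}\min_{w\in\mathcal W}\|Q_w-\mathcal TQ_{\bar w}\|_\infty.$$

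**Corollary 2.** For $\zeta,\varepsilon,\delta\in(0,1)$, there is a randomized program of the form (1) with $m=d$ and
$$n\le\mathrm{poly}\big(d,B,1/(\iota\zeta),1/(1-\alpha),1/\varepsilon,1/\delta\big)$$
that has the following property. Fix any dynamics, rewards and behavior distribution with $\mathbb E_D[\phi\phi^T]\succeq\zeta I$. With probability at least $1-\delta$ over the shifts, for every $x\in\mathcal X$ the vector $\hat w:=\Pi_{\mathcal W}(B(2\theta-\mathbf 1))$ satisfies
$$\|Q_{\hat w}-Q^*\|_\infty\le\frac{2\varepsilon_{\rm B}}{\iota\zeta(1-\alpha)}+\varepsilon+2B\|\theta-\theta^*\|_1.$$
Against every opponent, the maximin policy of $Q_{\hat w}$ earns at least the value of the game minus $2\|Q_{\hat w}-Q^*\|_\infty/(1-\alpha)$.

The norm $\|\theta-\theta^*\|_1$ is at most the duality gap, and Theorem 2 bounds it for Algorithm 1. The proof is in Appendix B.

These results have three limitations. The polynomials have large degree, so Algorithm 1 is far slower than the procedure it encodes. The formulation is randomized. Finally, its extra variables belong to an auxiliary MDP, so we prove nothing about substituting a neural network directly into the tabular Lagrangian.

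## 5. Convergence Analysis

The main step is to compute $x^*$ exactly. It rests on the following property of the encoding.

**Lemma 3.** Let $c^\circ\in\mathcal I^j$ with $j\le N$. Then $\langle c^\circ,E_{c^\circ}\rangle=1$, and $\langle c,E_{c^\circ}\rangle\le\kappa$ for all other $c\in\mathcal I^j$. If $s(c)\le\kappa$ for all $c\ne c^\circ$, then
$$\mathrm{Enc}_{c\in\mathcal I^j}[s(c)]=(s(c^\circ)-\kappa)_+E_{c^\circ}.$$

*Proof.* Distinct strings of equal length give distinct polynomials of degree less than $N$. They agree at fewer than $N$ points, and $N/q\le\kappa$. In the last statement, only $c^\circ$ can contribute a positive term, and it contributes exactly at the entries $(u,p_{c^\circ}(u))$. ∎

**Proposition 1.** The fixed point $x^*$ has $Y_j^*=\rho_jE_{c^*_{\le j}}$, with $\rho_0=1$ and $\rho_j\in[0,1]$. Each $X^*_{j,i,t,h}$ is $E_{c^*_{<j}}$ times a number in $[0,1]$. If $\xi_j$ is safe for $\mu_j$, then
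$$\rho_j\ge\rho_{j-1}-(R+2)\kappa.$$

*Proof.* The statement for $Y_0^*$ is (3). Suppose it holds for $Y^*_{j-1}$, and write $c^\circ:=c^*_{<j}$. Fix $i\in\mathcal I$ and define
$$P_{t,h}:=\mathbb P[h+\mathrm{Bin}(t,\mu_j)\in W_{\xi_j,i}].$$
We show by induction on $t$ that $X^*_{j,i,t,h}=y_{t,h}E_{c^\circ}$, where $y_{t,h}\ge0$ and
$$\rho_{j-1}P_{t,h}-t\kappa\le y_{t,h}\le\rho_{j-1}P_{t,h}. \tag{7}$$

For $t=0$, this follows from (3). For $t\ge1$, the bracket in (4), evaluated at $x^*$, equals
$$s(c,z):=\big(g_j(c,z)\,y_{t-1,h+1}+(1-g_j(c,z))\,y_{t-1,h}\big)\langle c,E_{c^\circ}\rangle.$$
The first factor lies in $[0,1]$. Hence $s(c,z)\le\kappa$ for every $z$ and every $c\ne c^\circ$. By Lemma 3, the right side of (4) is $(s(c^\circ,z)-\kappa)_+E_{c^\circ}$. Taking expectations gives the required form, with
$$y_{t,h}=\mathbb E_D(s(c^\circ,z)-\kappa)_+.$$
This number lies between $\mathbb E_Ds(c^\circ,z)-\kappa$ and $\mathbb E_Ds(c^\circ,z)$. By (2),
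$$\mathbb E_Ds(c^\circ,z)=\mu_j\,y_{t-1,h+1}+(1-\mu_j)\,y_{t-1,h}.$$
Since $P_{t,h}=\mu_jP_{t-1,h+1}+(1-\mu_j)P_{t-1,h}$, we obtain (7).

Now let $y^{(i)}$ denote $y_{R,0}$ for the index $i$. The bracket in (5) equals $y^{(i)}\langle c,E_{c^\circ}\rangle$. If $c\ne c^\circ$, it is at most $\kappa$ by Lemma 3. If $i\ne c^*_j$, it is at most $\kappa$ by (7) and part 2 of Lemma 2. Thus Lemma 3 gives
$$Y_j^*=\rho_jE_{c^*_{\le j}},\qquad\rho_j=\big(y^{(c_j^*)}-\kappa\big)_+.$$
If $\xi_j$ is safe, then (7) and part 3 of Lemma 2 give $y^{(c_j^*)}\ge\rho_{j-1}(1-\kappa)-R\kappa$. The bound on $\rho_j$ follows. ∎

The maxima in (4)–(6) range over exponentially many strings. The next lemma shows that few of them matter at any point of $\mathcal X$.

**Lemma 4.** Let $X$ be a block with $\sum_\sigma X(u,\sigma)\le1$ for all $u$, and let $j\le N$. At most $q$ strings $c\in\mathcal I^j$ satisfy $\langle c,X\rangle>\kappa$, and they can be listed in time $\mathrm{poly}(q)$.

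*Proof.* See Appendix A. ∎

### 5.1 Proof of Theorem 1

A score is an average of entries of a block. Every entry of (3)–(6) is therefore a maximum of affine functions with nonnegative weights summing to at most one, and it takes values in $[0,1]$. Order the variables as
$$\theta,\ Y_N,\ X_{N,\cdot,R,\cdot},\ \dots,\ X_{N,\cdot,0,\cdot},\ Y_{N-1},\ \dots,\ Y_0.$$
Each rule refers only to later variables, so $f$ is a Bellman map.

By Proposition 1, $x^*\in\mathcal X$. In (6), every $c\ne c^*$ has $\langle c,Y_N^*\rangle\le\kappa$. Hence $\theta^*=\rho\,o(c^*)$ with $\rho:=(\rho_N-\kappa)_+$. Lemma 1 now gives part 1.

For fixed $D$, the mean $\mu_j$ depends only on $\xi_1,\dots,\xi_{j-1}$. By Lemma 2, $\xi_j$ is unsafe for it with probability at most $1/U$. All shifts are thus safe with probability at least $1-N/U\ge1-\delta$. On this event,
$$\rho\ge1-N(R+2)\kappa-\kappa\ge1-\varepsilon,$$
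which is part 2.

A string can contribute a positive term to (4), (5) or (6) only if one of the scores in that term exceeds $\kappa$. Lemma 4 lists all such strings. We can therefore compute each $f_i(x,z)$ and a maximizing affine piece in polynomial time. The sets $\mathcal X$ and $\mathcal L$ are products of intervals and simplices, so the projections reduce to clipping and sorting. This proves part 3. ∎

### 5.2 Proof of Theorem 2

We combine the iterate relation of Nedić and Ozdaglar (2009) with a lag argument as in Duchi et al. (2012). Write
$$u_k:=(x_k,\lambda_k),\qquad G_k:=(\partial_x\ell,-\partial_\lambda\ell)(x_k,\lambda_k;z_k).$$
We have $\|\partial_x\ell\|_1\le m+2\|\lambda\|_1\le5mn$ and $\|\partial_\lambda\ell\|_2\le\sqrt n$. Thus $\|G_k\|_2\le K$. The diameter of $\mathcal X\times\mathcal L$ is also at most $K$.

For any $u=(x,\lambda)$ in the domain, convexity and nonexpansiveness of the projection give
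$$\ell(x_k,\lambda;z_k)-\ell(x,\lambda_k;z_k)\le G_k^T(u_k-u)\le\frac{\|u_k-u\|_2^2-\|u_{k+1}-u\|_2^2}{2\gamma}+\frac\gamma2\|G_k\|_2^2. \tag{8}$$
The average of the right side over $k<T$ is at most $K^2/\sqrt T$.

Let $\psi(u,z)\in[0,1]$ be $1$-Lipschitz in $u$, and put $\bar\psi(u):=\mathbb E_D\psi(u,z)$. We claim that
$$\mathbb E\Big|\frac1T\sum_{k<T}\big(\psi(u_k,z_k)-\bar\psi(u_k)\big)\Big|\le e_T:=\frac{3t_0K}{\sqrt T}+\frac1T\sum_{k<T}\beta_k. \tag{9}$$

Let $k':=\max\{k-t_0+1,0\}$ and $\mathcal F_k:=\sigma(z_0,\dots,z_{k-t_0})$. Then $u_{k'}$ is $\mathcal F_k$-measurable, and replacing $u_k$ by $u_{k'}$ changes each term by at most $2t_0\gamma K$. By Assumption 1, $\mathbb E[\psi(u_{k'},z_k)\mid\mathcal F_k]$ differs from $\bar\psi(u_{k'})$ by at most $\beta_k$ in mean.

The remaining terms are
$$d_k:=\psi(u_{k'},z_k)-\mathbb E[\psi(u_{k'},z_k)\mid\mathcal F_k].$$
They satisfy $|d_k|\le1$, and $\mathbb E[d_kd_l]=0$ whenever $|k-l|\ge t_0$. Hence $\mathbb E|\frac1T\sum_kd_k|\le\sqrt{2t_0/T}\le t_0K/\sqrt T$. This proves (9).

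Since $L_D(x^*,\lambda_k)=\mathbf 1^T\theta^*$, we have
$$\begin{aligned}L_D(x_k,\lambda)-\mathbf 1^T\theta^*={}&\ell(x_k,\lambda;z_k)-\ell(x^*,\lambda_k;z_k)\\&-\lambda^T\big(f(x_k,z_k)-F(x_k)\big)+\lambda_k^T\big(f(x^*,z_k)-F(x^*)\big).\end{aligned}$$
Average over $k$, maximize over $\lambda\in\mathcal L$, and take expectations. Use (8) for the first line. For the second, apply (9) to $\psi=f_i(x,z)$ and to $\psi=\lambda(i)f_i(x^*,z)/(2m)$, for each $i$. With $\hat x_T:=\frac1T\sum_{k<T}x_k$, convexity gives
$$\mathbb E\Big[\max_{\lambda\in\mathcal L}L_D(\hat x_T,\lambda)-\mathbf 1^T\theta^*\Big]\le\frac{K^2}{\sqrt T}+4mn\,e_T\le\frac{K^2}{\sqrt T}+Ke_T.$$
The first inequality of Lemma 1 completes the proof. ∎

### 5.3 Proof of Theorem 3 and Corollary 1

Run projected descent-ascent for $T=\lceil16K^4/\eta^2\rceil$ steps with $\gamma=1/(2\sqrt T)$. At each step, estimate each coordinate of the expected subgradient by one query, after rescaling $[-K,K]$ to $[0,1]$. The Euclidean error is at most $2K\tau\sqrt K=\eta/(2K)$, so the estimate has norm at most $2K$.

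Apply the second inequality of (8) to the estimates, and the first to the expected loss. The averaged iterate has duality gap at most
$$\frac{2K^2}{\sqrt T}+K\cdot\frac{\eta}{2K}\le\eta.$$
This proves Theorem 3. Taking $\eta=1/8$ gives the second statement of Corollary 1.

For the first statement, draw the procedure and apply Theorem 1 with $\varepsilon=1/4$. By the bounds in Section 5.2, the loss has size at most $6mn$. With probability at least $p-\delta$, the string $o^*$ is acceptable and $\rho\ge3/4$. A gap of at most $1/8$ then gives $\|\theta-o^*\|_\infty\le3/8$, so $\theta$ rounds to $o^*$. ∎

## 6. Conclusion

We have shown that the stochastic primal-dual framework reaches exactly the problems solvable by statistical queries, up to polynomial factors. Bellman inequalities already suffice for all of them. Neither nonlinear approximation nor an opponent is, by itself, an obstacle to a convex formulation. Three questions remain.

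1. **Size.** How far can the polynomial overhead be reduced? In particular, do games with $d$ features have a formulation with nearly $d$ variables?
2. **Randomness.** Can the shifts be removed for adaptive procedures?
3. **Behavior without a limit.** Theorem 2 needs the sampling distributions to be close to one $D$ on average. For Bellman-complete classes, is uniform coverage enough?

## Appendix A. Proof of Lemma 4

We use the method of Sudan (1997). Let $\mathcal H:=\{(u,\sigma):X(u,\sigma)>\kappa/2\}$. The constraint on $X$ gives $|\mathcal H|\le2q/\kappa$.

Suppose that $\langle c,X\rangle>\kappa$ and that the graph of $p_c$ contains $t$ points of $\mathcal H$. Then $\kappa q<t+\kappa q/2$, so $t>\kappa q/2$.

Put $d_1:=\lfloor\kappa q/4\rfloor$ and $d_2:=\lfloor\kappa q/(4N)\rfloor$. By the choice of $q$,
$$(d_1+1)(d_2+1)>\frac{\kappa^2q^2}{16N}\ge\frac{2q}\kappa\ge|\mathcal H|.$$
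Gaussian elimination therefore finds a nonzero polynomial $\Psi(u,\sigma)$ that vanishes on $\mathcal H$ and has degree at most $d_1$ in $u$ and $d_2$ in $\sigma$.

The polynomial $\Psi(u,p_c(u))$ has degree at most $d_1+Nd_2\le\kappa q/2$, and it has more roots than that. It is thus zero, so $\sigma-p_c(u)$ divides $\Psi$. There are at most $d_2\le q$ such factors.

A bivariate polynomial over the prime field $\mathbb F_q$ can be factored in time polynomial in its degrees and $q$ (Lenstra, 1985). We factor $\Psi$ and keep the candidates that belong to $\mathcal I^j$ and have score above $\kappa$. ∎

## Appendix B. Proof of Corollary 2

The procedure is fitted value iteration (Munos and Szepesvári, 2008), with a projected form of the regression step of Kakade et al. (2011). Set
$$J:=\Big\lceil\frac1{\iota\zeta(1-\alpha)}\ln\frac{12B}{(1-\alpha)\varepsilon}\Big\rceil,\qquad\tau:=\frac{\iota\zeta(1-\alpha)\varepsilon}{40B\sqrt d}.$$
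Start from $w=0$ and perform $J$ rounds. In each round, set $\bar w:=w$ and take $J$ steps $w\leftarrow\Pi_{\mathcal W}(w-\hat G)$, where $\hat G$ estimates
$$G:=\mathbb E_D\big[\big(Q_w(s,a,b)-r-\alpha\,\mathrm{val}\,Q_{\bar w}(s',\cdot,\cdot)\big)\phi(s,a,b)\big].$$
Each coordinate of the integrand lies in $[-5B,5B]$. Hence $d$ queries give $\|\hat G-G\|_2\le10B\tau\sqrt d$, and $N=dJ^2$.

Fix a round and choose $w^\circ\in\mathcal W$ with $\|Q_{w^\circ}-\mathcal TQ_{\bar w}\|_\infty\le\varepsilon_{\rm B}$. Conditioning on $(s,a,b)$ gives
$$G=\Sigma(w-w^\circ)+e,\qquad\|e\|_2\le\varepsilon_{\rm B},$$
where $\Sigma$ is the expectation of $\phi\phi^T$ times a difference quotient of $\chi$. Since $\iota\zeta I\preceq\Sigma\preceq I$, each step satisfies
$$\|w_{\rm new}-w^\circ\|_2\le(1-\iota\zeta)\|w-w^\circ\|_2+\varepsilon_{\rm B}+10B\tau\sqrt d.$$
We also have $\|Q_w-Q_{w'}\|_\infty\le\|w-w'\|_2$. At the end of the round, therefore,
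$$\|Q_w-\mathcal TQ_{\bar w}\|_\infty\le\frac{2\varepsilon_{\rm B}+10B\tau\sqrt d}{\iota\zeta}+2Be^{-\iota\zeta J}.$$

Initially $\|Q_0-Q^*\|_\infty\le1/(1-\alpha)$. Since $\mathcal T$ is an $\alpha$-contraction, every run ends with
$$\|Q_w-Q^*\|_\infty\le\frac1{1-\alpha}\Big(\alpha^J+2Be^{-\iota\zeta J}+\frac{2\varepsilon_{\rm B}+10B\tau\sqrt d}{\iota\zeta}\Big)\le\frac{2\varepsilon_{\rm B}}{\iota\zeta(1-\alpha)}+\frac\varepsilon2.$$

The output of the procedure is $(w/B+\mathbf 1)/2\in[0,1]^d$. Apply Theorem 1 with accuracy $\varepsilon/(4Bd)$. With probability at least $1-\delta$, we have $\|\theta^*-o^*\|_1\le\varepsilon/(4B)$, where $o^*$ is the output of a run. If $w$ is the final vector of that run, then
$$\|\hat w-w\|_2\le2B\|\theta-o^*\|_1\le2B\|\theta-\theta^*\|_1+\varepsilon/2.$$
This proves the bound on $\|Q_{\hat w}-Q^*\|_\infty$.

Finally, put $\eta:=\|Q_{\hat w}-Q^*\|_\infty$ and $V^*(s):=\mathrm{val}\,Q^*(s,\cdot,\cdot)$. The maximin policy $\hat\pi$ of $Q_{\hat w}$ satisfies
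$$\sum_a\hat\pi(a\mid s)Q^*(s,a,b)\ge V^*(s)-2\eta\qquad\text{for all }s,b.$$
Thus $\mathbb E[r+\alpha V^*(s')\mid s,b]\ge V^*(s)-2\eta$ under $\hat\pi$. Summing with discounting along a trajectory shows that $\hat\pi$ earns at least $V^*(s)-2\eta/(1-\alpha)$ from $s$ against every opponent. ∎

## References

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

J. Bas-Serrano and G. Neu. Faster saddle-point optimization for solving large-scale Markov decision processes. *L4DC*, 2020.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

Y. Chen and M. Wang. Stochastic primal-dual methods and sample complexity of reinforcement learning. arXiv:1612.02516, 2016.

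A. Condon. *Computational Models of Games*. MIT Press, 1989.

B. Dai, A. Shaw, L. Li, L. Xiao, N. He, Z. Liu, J. Chen, and L. Song. SBEED: Convergent reinforcement learning with nonlinear function approximation. *ICML*, 2018.

D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.

D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

J. C. Duchi, A. Agarwal, M. Johansson, and M. I. Jordan. Ergodic mirror descent. *SIAM Journal on Optimization*, 2012.

V. Feldman, C. Guzmán, and S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

Y. Feng, L. Li, and Q. Liu. A kernel loss for solving the Bellman equation. *NeurIPS*, 2019.

S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM*, 2015.

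J. Grand-Clément and M. Petrik. On the convex formulations of robust Markov decision processes. *Mathematics of Operations Research*, 2025.

R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

N. Jeong, D. Lee, and N. He. Stochastic primal-dual Q-learning. arXiv:1810.08298, 2018.

S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

A. K. Lenstra. Factoring multivariate polynomials over finite fields. *Journal of Computer and System Sciences*, 1985.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *Journal of the ACM*, 1992.

R. Munos and C. Szepesvári. Finite-time bounds for fitted value iteration. *Journal of Machine Learning Research*, 2008.

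A. Nedić and A. Ozdaglar. Subgradient methods for saddle-point problems. *Journal of Optimization Theory and Applications*, 2009.

M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 1999.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 1953.

M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 1997.

H. Zhong and Y. Ye. Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131, 2026.
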